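# On the limits of weighted local fitting and their relation to inflection points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed smooth design weights have no first-order effect on a local linear smoother. We show that weights depending on the bandwidth and on an independent pilot sample lower its interior mean integrated squared error from order $n^{-4/5}$ to $n^{-7/8}$. This holds for curves of Hölder smoothness $7/2$ and design densities bounded away from zero and infinity.

We then prove that this is the limit for the Epanechnikov and related kernels at small bandwidths. If the curve has two consecutive nondegenerate inflection points, no nonnegative weights independent of the noise give a better rate, even when the curve is known.

For degree $p\ge1$ and the $j$-th derivative, the exponent is $(2p-2j+5)/(2p+6)$. In this generality the lower bound assumes bounded local weight ratios and $p-j+1$ consecutive simple zeros of the $(p+1)$-th derivative.

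**Key Words:** Bias reduction, design weights, exponential tilting, local polynomial modelling, lower bounds, post-stratification, Sturm sequences.

## 1 Introduction

How much bias can be removed from a local smoother merely by reweighting the observations? Consider a random sample $(x_1,y_1),\dots,(x_n,y_n)$ with design density $f$, mean function $m$ and variance function $\sigma^2$. Given a kernel $K$, a bandwidth $h$ and weights $\alpha_i\ge0$, we solve

$$\min_\beta\sum_{i=1}^n\alpha_i\,K\Big(\frac{x_i-x}{h}\Big)\Big(y_i-\sum_{k=0}^p\beta_k(x_i-x)^k\Big)^2 \tag{1}$$

and estimate $m^{(j)}(x)$ by $\hat m^{(j)}(x)=j!\,\hat\beta_j$. Throughout, $p\ge1$ and $0\le j\le p$. The difficulty is that a single vector $\alpha$ has to serve every target point $x$.

Einbeck & Augustin (2005, 2009) studied (1) with $\alpha_i=\alpha(x_i)$ for a fixed smooth function $\alpha$. For symmetric kernels and even $p-j$, they found that $\alpha=1/f$ removes the design-dependent part of the bias, in analogy with Horvitz & Thompson (1952). For odd $p-j$, which includes local linear fitting, the leading terms do not involve $\alpha$.

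Other authors have also used weights to reduce the error. Delicado & del Río (1997) obtained gains in asymptotic integrated error from a simple family of weights, mainly for classical kernel estimators. Yoon, Park, Yun, Kim & Noh (2023) derived a differential equation for weights that cancel the leading bias of a ratio of kernel density estimates. Hall & Turlach (1999) reached bias of order $h^4$ by weighting, starting from density estimation, and Boroumand et al. (2021) reweight the coefficients of a given linear smoother.

Closest to our construction is the skewing method of Choi & Hall (1998), which evaluates a local line away from the centre of its window. For a Gaussian kernel this is the same as the exponential tilt used below. Sidorenko & Riedel (1993) characterized, through sign changes, what nonnegative weighting can achieve at one target point. We know of no earlier sharp bound on what one weight vector in (1) can achieve along a whole curve for $p\ge1$.

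We give such a bound. Its source is global: as $x$ moves to the right, every simple zero of $m^{(p+1)}$ adds one sign change to a sequence that has room for only $p-j$ of them. Section 2 constructs the weights and Section 3 gives the lower bounds. Section 4 interprets the results in terms of sampling theory, and Section 5 concludes. Assumptions and proofs are in the appendices.

## 2 Properties of tilted local smoothers

Assumptions (i) to (iii) of Appendix A hold throughout. The weights may depend on $h$, the predictors, $f$, $m$ and an independent pilot sample, but not on the noise in $y_1,\dots,y_n$. Bias and variance are conditional on predictors and weights. For a compact interval $I\subset(0,1)$ we put

$$\mathrm{ISB}=\int_I\mathrm{Bias}^2(\hat m^{(j)}(x))\,dx,\qquad \mathrm{MISE}=\mathrm{ISB}+\int_I\mathrm{Var}(\hat m^{(j)}(x))\,dx .$$

Both are taken to be infinite unless (1) has a unique solution for almost all $x\in I$.

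Divide $[0,1]$ into strata of length $\delta=1/\lceil\sqrt n\,\rceil$. The design is *regular* if each stratum holds between $f_0n\delta/2$ and $2f_1n\delta$ predictors, where $f_0\le f\le f_1$. By Chernoff's inequality this has probability tending to one. Positive weights are *$M$-comparable* if $\alpha_i\le M\alpha_k$ whenever $|x_i-x_k|\le2h$.

The positive constants $c,C,h_0$ may depend on $p,j,K,I,M$ and the bounds in Appendix A. Except in Proposition 2, they may also depend on $m$. They never depend on $n$, $h$ or the individual weights.

### 2.1 Weights that do not use the curve

Let $\nu_x$ be the probability measure with mass proportional to $\alpha_iK(u_i)$ at $u_i=(x_i-x)/h$. Let $\Pi_\nu$ be the projection in $L^2(\nu)$ onto the space $\mathcal P_p$ of polynomials of degree at most $p$. Define

$$a(\nu)=(\Pi_\nu u^{p+1})^{(j)}(0),\qquad b(\nu)=(\Pi_\nu u^{p+2})^{(j)}(0),$$

$$A(x)=\frac{m^{(p+1)}(x)}{(p+1)!},\qquad B(x)=\frac{h\,m^{(p+2)}(x)}{(p+2)!}.$$

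For a regular design, comparable weights and $n^{-1/5}\le h\le h_0$, Taylor's theorem and Lemma 1 below give

$$\mathrm{Bias}(\hat m^{(j)}(x))=h^{p+1-j}\{A\,a(\nu_x)+B\,b(\nu_x)+O(h\,\omega(h))\}, \tag{2}$$

where $\omega$ is the modulus of continuity of $m^{(p+2)}$.

Write $a(\theta)$ and $b(\theta)$ when $\nu$ has density proportional to $K(u)e^{\theta u}$. By Lemma 3 there is a $\theta_0$ with $a(\theta_0)=0$ and $a'(\theta_0)\ne0$. All our constructions have the form

$$\alpha_i=\frac1{n_i}\exp\Big(\frac1h\int_0^{x_i}\theta(v)\,dv\Big), \tag{3}$$

where $n_i$ counts the predictors in the stratum of $x_i$. On a regular design, these weights are $M$-comparable with $M=4(f_1/f_0)\exp(2\sup|\theta|)$.

**Proposition 1.** *Let the design be regular and $n^{-1/5}\le h\le h_0$.*

*(a) With $\theta(\cdot)\equiv\theta_0$, the bias is $O(h^{p+2-j})$ uniformly on $I$, for every $m\in C^{p+2}[0,1]$.*

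*(b) For any $M$-comparable weights and any $x\in I$, the absolute bias is at least $ch^{p+2-j}$ for one of the two curves $m(x)=x^{p+1}$ and $m(x)=x^{p+2}$.*

For even $p-j$, the order found by Einbeck and Augustin is therefore the best available to comparable weights that ignore $m$. For odd $p-j$, a full power of $h$ is gained once the weights may depend on the bandwidth.

### 2.2 Weights adapted to the curve

By (2), a small additional tilt $-\gamma B/A$, with $\gamma=b(\theta_0)/a'(\theta_0)$, should cancel the next term. This expression is singular at the zeros of $A$, so we use

$$\theta(x)=\theta_0-\gamma\,\frac{A(x)B(x)}{A(x)^2+B(x)^2+h^3}. \tag{4}$$

Let $\mathcal H$ be the Hölder ball of smoothness $p+5/2$ in assumption (iv), and put

$$\varrho_n=n^{-(2p-2j+5)/(2p+6)}.$$

**Proposition 2.** *Let the design be regular and $n^{-1/5}\le h\le h_0$.*

*(a) For every $m\in\mathcal H$, the weights (3), (4) give $\mathrm{ISB}\le Ch^{2p-2j+5}$.*

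*(b) Let $h=n^{-1/(2p+6)}$, and suppose an independent pilot sample of size $n$ with regular design is available. Then $m$ can be replaced in (4) by an estimate such that the MISE, averaged over the pilot responses, is at most $C\varrho_n$ for every $m\in\mathcal H$.*

The pilot may be obtained by splitting a sample in two. No smoothness of $f$ is required, and the zeros of $m^{(p+1)}$ are unrestricted. The rate $\varrho_n$ is the minimax rate for smoothness $p+5/2$ (Stone, 1982).

When $m^{(p+1)}$ has no zeros, the cancellation can be repeated.

**Proposition 3.** *Let $m\in C^\infty[0,1]$, let $m^{(p+1)}$ have no zero, and fix an integer $s$. For regular designs and $n^{-1/5}\le h\le h_0$, there are comparable weights (3), depending on $m$, whose bias is $O(h^s+n^{-1/2})$ uniformly on $I$. Hence a MISE of order $n^{-1+\varepsilon}$ is attainable by such weights for every $\varepsilon>0$.*

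This is an oracle statement. It shows that a lower bound of order $\varrho_n$ for all weights must use the shape of $m$.

## 3 Limits of different weighting schemes

### 3.1 Comparable weights of any degree

**Proposition 4.** *Assume (v), so that $m^{(p+1)}$ has $p-j+1$ consecutive simple zeros inside $I$. For every regular design and all $M$-comparable weights,*

$$\mathrm{ISB}\ge c\,h^{2p-2j+5}\quad(n^{-1/5}\le h\le h_0),\qquad \mathrm{MISE}\ge c\,\varrho_n\quad(0<h\le h_0).$$

The bound holds for each such curve individually, for example for suitable polynomials of degree $2p+2-j$. Comparable weights and small bandwidths thus attain the minimax rate at smoothness $p+5/2$, and at no higher smoothness.

The proof finds an interval of length $ch$ on which the absolute bias is at least $ch^{p+2-j}$. This accounts for the half in the exponent. The location of the interval may depend on the weights.

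### 3.2 Arbitrary weights in local linear fitting

Proposition 4 does not cover schemes that discard stretches of data, or that give a few observations overwhelming weight. Such observations force the fitted line through themselves, and the fit may change almost instantly when they enter or leave the window. Our main result shows that this does not help.

**Proposition 5.** *Let $p=1$ and $j=0$. Assume (v), so that $m\in C^3[0,1]$ and $m''$ has two consecutive simple zeros inside $I$, and assume the kernel condition (vi). Then, for every $n$, every design, every $h\le h_0$ and all nonnegative weights,*

$$\mathrm{ISB}\ge c\,h^7,\qquad \mathrm{MISE}\ge c\,n^{-7/8}.$$

Condition (vi) holds for the Epanechnikov, biweight, triweight and tricube kernels. It fails for the triangular kernel.

## 4 Relation to sampling theory

For $j=0$ one has $\gamma=1$, whatever the kernel (Lemma 3). If the regularizing terms in (4) are dropped, the weights between two zeros of $m^{(p+1)}$ become

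$$\alpha_i\;\propto\;\frac1{n_i}\cdot e^{\theta_0x_i/h}\cdot|m^{(p+1)}(x_i)|^{-1/(p+2)} .$$

The first factor is a post-stratified Horvitz-Thompson weight. Its randomness causes no trouble, because our bounds hold for every regular design. The second factor moves a zero of the leading local residual onto the target point. The third uses the unknown curve, much as ideal inclusion probabilities use the unknown population values. The pilot sample plays the part of the earlier census in Basu's (1971) elephant fable.

For local linear fitting, under the assumptions of the cited results, the picture is as follows.

| Weights | $\sqrt{\mathrm{ISB}}$ | MISE | Source |
|---|---|---|---|
| fixed smooth function | $h^2$ | $n^{-4/5}$ | Einbeck & Augustin |
| post-stratified and tilted | $O(h^3)$ | $O(n^{-6/7})$ | Proposition 1 |
| also adapted to the curve | $O(h^{7/2})$ | $O(n^{-7/8})$ | Proposition 2 |
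| arbitrary, two inflection points | $\ge ch^{7/2}$ | $\ge cn^{-7/8}$ | Proposition 5 |

By the last two rows, weights as extreme as those in Basu's fable give no better rate on such curves than weights with bounded local ratios.

## 5 Conclusion

For a smooth curve with two consecutive nondegenerate inflection points and a kernel satisfying (vi), design weights can raise the integrated order of the local linear bias from $2$ to $7/2$, and no further. With comparable weights and $p-j+1$ consecutive simple zeros of $m^{(p+1)}$, the corresponding order is $p-j+5/2$.

These results describe the reach of (1) at interior points. They are not a practical recommendation, since the pilot used for Proposition 2 already attains the same rate. Nor do they restrict methods that alter the responses, combine several fits, or choose weights from the responses being smoothed.

Two questions remain open. We have no matching lower bound when $m^{(p+1)}$ has between $1$ and $p-j$ zeros. We also do not know whether comparability can be dropped outside the setting of Proposition 5.

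## A Assumptions

(i) $K$ is a symmetric Lipschitz density, nonincreasing on $[0,1]$, positive on $(-1,1)$ and zero elsewhere.

(ii) $f$ is supported on $[0,1]$, and $0<f_0\le f\le f_1<\infty$ there.

(iii) $\sigma^2(\cdot)$ is bounded away from zero and infinity.

(iv) $\mathcal H$ consists of all $m\in C^{p+2}[0,1]$ with $|m^{(k)}|\le L$ for $k\le p+2$ and $|m^{(p+2)}(x)-m^{(p+2)}(y)|\le L|x-y|^{1/2}$.

(v) $m\in C^{p+2}[0,1]$, and $m^{(p+1)}$ has $p-j+1$ simple zeros in the interior of $I$, with no other zero between them.

(vi) $\tau K(\tau)\ne(1-\tau)K(1-\tau)$ for some $\tau\in(0,1)$.

## B Proofs of Propositions 1 to 3

The condition $h\ge n^{-1/5}$ implies $\delta/h\le h^{3/2}$.

**Lemma 1.** *Let the design be regular, the weights $M$-comparable, $n^{-1/5}\le h\le h_0$ and $x\in I$.*

*(a) $\int Q^2d\nu_x\ge c\sup_{[-1,1]}Q^2$ for all $Q\in\mathcal P_{p+2}$.*

*(b) The moments of $\nu_x$ up to order $2p+4$ are Lipschitz in $x$ with constant $C/h$.*

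*(c) $\hat m^{(j)}(x)=\sum_iW_i(x)y_i$ with $|W_i(x)|\le C(nh^{j+1})^{-1}1\{|x_i-x|<h\}$. The variance is at most $C/(nh^{2j+1})$.*

*Proof.* An interval of length $l\ge4\delta$ contains between $cnl$ and $Cnl$ predictors. So $\sum\alpha_iK(u_i)$ is of exact order $nh$ times the largest weight in the window. Since $K$ is Lipschitz, (b) follows.

It also follows that each observation has $\nu_x$-mass at most $C/(nh)$, and that each subinterval of $[-\frac12,\frac12]$ of fixed length has mass at least $c$. By equivalence of norms on $\mathcal P_{p+2}$, we have $|Q|\ge c\sup|Q|$ on such a subinterval. This gives (a). The inverse Gram matrix is therefore bounded, which gives (c). ∎

The next lemma combines two classical facts: quasi-orthogonal polynomials have real simple zeros (Szegő, 1975, Section 3.3), and such polynomials satisfy Laguerre's inequality. It holds for $p=0$ as well.

**Lemma 2.** *Let $\nu$ be a probability measure on $[-1,1]$ with at least $p+3$ support points. Let $r\in\mathcal P_{p+2}$ be nonzero and orthogonal to $\mathcal P_p$. Then $d_k=r^{(k)}(0)$ satisfies*

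$$d_k^2>d_{k-1}d_{k+1},\qquad 1\le k\le p+1. \tag{5}$$

*Proof.* If $r$ had at most $p$ sign changes, some $Q\in\mathcal P_p$ would make $rQ\ge0$, with equality only at the zeros of $r$. This contradicts orthogonality. So $r$ has at least $p+1$ sign changes, and all its zeros are real and simple.

By Rolle's theorem, the same holds for the nonconstant polynomial $P=r^{(k-1)}$. Away from its zeros $z$ we have $P'^2-PP''=P^2\sum_z(u-z)^{-2}>0$, and at the zeros $P'^2>0$. ∎

**Lemma 3.** *There is a $\theta_0$ with $a(\theta_0)=0$ and $a'(\theta_0)\ne0$. If $j=0$, then $b(\theta_0)=a'(\theta_0)$.*

*Proof.* Let $q_k$ be the monic orthogonal polynomials for $K(u)e^{\theta u}$, so that $a(\theta)=-q_{p+1}^{(j)}(0)$. For large $\theta$, we have $\int uQ^2Ke^{\theta u}du>0$ for all nonzero $Q\in\mathcal P_p$, because $[\frac12,1]$ outweighs $[-1,0]$.

Taking $Q=q_{p+1}/(u-z)$ shows that every zero $z$ of $q_{p+1}$ is then positive. Hence so is every zero of $q_{p+1}^{(j)}$. For large $-\theta$ they are all negative. By continuity, the largest zero of $q_{p+1}^{(j)}$ equals $0$ at some $\theta_0$.

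Differentiating the orthogonality relations gives the relation familiar from the Toda lattice,

$$\partial_\theta q_{p+1}=-\Pi(uq_{p+1})=-\frac{\|q_{p+1}\|^2}{\|q_p\|^2}\,q_p .$$

Thus $a'(\theta_0)=0$ would mean $q_p^{(j)}(0)=0$. This is impossible for $j=p$. For $j<p$, some nonzero combination of $q_p$ and $q_{p+1}$ would have $d_j=d_{j+1}=0$, contrary to Lemma 2 with $p-1$ in place of $p$.

Finally, $u^{p+2}-\Pi u^{p+2}$ equals $uq_{p+1}-\Pi(uq_{p+1})$ plus a multiple of $q_{p+1}$. For $j=0$, evaluation at $u=0$ gives $b(\theta_0)=a'(\theta_0)$. ∎

**Moments under the weights (3).** Let $\theta(\cdot)$ be bounded, and put $\Delta(x)=\sup_{|y-x|\le h}|\theta(y)-\theta(x)|$. Replacing each stratum average by an integral changes the moments of $\nu_x$ by $O(\delta/h)$. The resulting density is proportional to

$$K(u)\exp\int_0^u\theta(x+hv)\,dv. \tag{6}$$

The functionals $a$ and $b$ are Lipschitz in the moments when the Gram matrix is bounded below. Hence

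$$|a(\nu_x)-a(\theta(x))|+|b(\nu_x)-b(\theta(x))|\le C(\Delta(x)+h^{3/2}). \tag{7}$$

**Proof of Proposition 1.** Part (a) follows from (2) and (7).

For (b), apply Lemma 2 to

$$r=(1-\Pi_\nu)(Au^{p+1}+Bu^{p+2}),\qquad\text{for which}\quad d_j=-Aa(\nu)-Bb(\nu). \tag{8}$$

By (5), $d_j$ and $d_{j+1}$ do not vanish together unless $A=B=0$. The measures satisfying Lemma 1(a) form a weakly compact set. So, for all $A$ and $B$,

$$|d_j|+|d_{j+1}|\ge c\sqrt{A^2+B^2}. \tag{9}$$

Choosing $(A,B)\ne0$ with $d_{j+1}=0$ gives $|a(\nu_x)|+|b(\nu_x)|\ge c$. The two biases in (b) are exactly $h^{p+1-j}a$ and $h^{p+1-j}\{(p+2)xa+hb\}$, and the claim follows. ∎

**Proof of Proposition 2(a).** Put $\epsilon=h^{3/2}$, $N=(A^2+B^2+\epsilon^2)^{1/2}$ and $V=\theta-\theta_0$. Then $N\le C$ and $|V|\le C|B|/N$. For $|y-x|\le h$,

$$|B(y)-B(x)|\le C\epsilon,\qquad |A(y)-A(x)|\le C(|B(x)|+\epsilon).$$

So $N(y)\le CN(x)$, and by symmetry $N(x)\le CN(y)$. Apply the identity $\big|\,v/|v|^2-w/|w|^2\big|=|v-w|/(|v||w|)$ to the vectors $(A,B,\epsilon)$ at $x$ and $y$. It shows that $A/N^2$ changes by at most $C(|B|+\epsilon)/N^2$. Therefore

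$$\Delta\le C(\epsilon/N+B^2/N^2).$$

Now use (7) and expand around $\theta_0$:

$$Aa(\nu_x)+Bb(\nu_x)=Aa'(\theta_0)V+Bb(\theta_0)+O(|A|V^2+|BV|+N\Delta+\epsilon).$$

The two leading terms add up to $b(\theta_0)B(B^2+\epsilon^2)/N^2$. By (2),

$$|\mathrm{Bias}|\le Ch^{p+1-j}(B^2/N+h^{3/2}).$$

It remains to show that $\int B^4/N^2\le Ch^3$. The argument is in the spirit of the Glaeser-type inequalities of Ghisi & Gobbino (2013). Let $g=m^{(p+1)}$, let $U$ be a component of $\{g'\ne0\}$ in $[0,1]$, and put $D=\sup_U|g'|$. Either $U=[0,1]$ or $g'$ vanishes at an endpoint of $U$. In both cases $D^2\le L^2|U|$.

The function $g$ is monotone on $U$, and $d\mapsto d^3/(g^2+h^2d^2)$ is increasing. Hence

$$\int_U\frac{g'^4}{g^2+h^2g'^2}\,dx\le D^3\int_{\mathbb R}\frac{dy}{y^2+h^2D^2}\le\frac{\pi L^2|U|}{h}.$$

Summing over $U$ and multiplying by $Ch^4$ completes the proof. ∎

**Proof of Proposition 2(b).** Let $I^+\subset(0,1)$ be a compact interval containing $I$ in its interior, and put $\|e\|_n^2=n^{-1}\sum_{x_i\in I^+}e(x_i)^2$. Let $\check m$ be the unweighted local fit of degree $p+2$ to the pilot sample. By Lemma 1(c) for that degree, its mean squared error on $I^+$ is at most $C(h^{2p+5}+1/(nh))\le Ch^{2p+5}$.

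Take a finite $h^{p+5/2}$-net of $\mathcal H$ in the supremum norm. Let $\tilde m$ be its element closest to $\check m$ in $\|\cdot\|_n$, and use $\tilde m$ in (4). Then $e=m-\tilde m$ satisfies $E\|e\|_n^2\le Ch^{2p+5}$.

For any coefficients as in Lemma 1(c), the Cauchy-Schwarz inequality gives

$$\int_I\Big(\sum_iW_i(x)e(x_i)\Big)^2dx\le Ch^{-2j}\|e\|_n^2. \tag{10}$$

Since $e\in2\mathcal H$, the unweighted fit of degree $p+2$ on the main design reproduces $e^{(j)}$ up to $O(h^{p+5/2-j})$. So (10) also yields $E\int_I(e^{(j)})^2\le Ch^{2p-2j+5}$.

The bias for $m$ equals the bias for $\tilde m$ plus $\sum W_ie(x_i)-e^{(j)}$. Part (a), these two bounds and the variance bound in Lemma 1(c) give the result. ∎

**Proof of Proposition 3.** Extend $m$ smoothly to a neighbourhood of $[0,1]$, and take $\theta(x)=\theta_0+\sum_{k=1}^sh^k\phi_k(x)$ with smooth $\phi_k$. Under the density (6), the bias is $h^{p+1-j}\Psi(x,h)$, where $\Psi$ is smooth and $\Psi(x,0)=A(x)a(\theta_0)=0$.

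The coefficient of $h^k$ in $\Psi$ is $A(x)a'(\theta_0)\phi_k(x)$ plus a smooth function determined by $m,\phi_1,\dots,\phi_{k-1}$. Since $Aa'(\theta_0)$ has no zero, these coefficients can be made to vanish in turn. Passing from (6) to $\nu_x$ adds $O(h^{p-j}\delta)$. For the last claim, let $h$ be a small negative power of $n$ and take $s$ large. ∎

## C Proof of Proposition 4

Under (v), choose a compact interval $I'$ in the interior of $I$ that has the given zeros in its interior and contains no others. On $I'$,

$$R:=\sqrt{A^2+B^2}\ge ch.$$

Define $d_k(x)$ from (8) with $\nu_x$, $A(x)$ and $B(x)$. Note that $d_{p+1}=m^{(p+1)}$ and $d_{p+2}=hm^{(p+2)}$. The next lemma is a counting argument of Sturm's type.

**Lemma 4.** *Assume (v). Let the $\nu_x$, $x\in I'$, be probability measures on $[-1,1]$ with at least $p+3$ support points and with moments continuous in $x$. Then $d_{j+1}(x_0)=0$ for some $x_0\in I'$.*

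*Proof.* For $j=p$ this is part of (v). Let $j<p$, and suppose that $d_{j+1}$ has no zero. Let $Z(x)$ count the sign changes in $(d_{j+1},\dots,d_{p+1})$, so that $0\le Z\le p-j$.

Where an inner term vanishes, its neighbours have opposite signs by (5). That triple contributes exactly one sign change at all nearby points, so it does not alter $Z$.

At a zero of $d_{p+1}=m^{(p+1)}$, (5) gives $d_p\,m^{(p+2)}<0$. So $d_pd_{p+1}$ passes from positive to negative, and $Z$ rises by one. Across $I'$, the count therefore rises by $p-j+1$, which is impossible. ∎

**Bias.** By Lemma 4 and (9), $|d_j(x_0)|\ge cR(x_0)$. Let $|x-x_0|\le\tau h$ with $\tau\le1$. The vector $(A,B)$ changes by at most $Ch(\tau+\omega(h))$, and the moments change by at most $C\tau$. Hence

$$|d_j(x)-d_j(x_0)|\le C(\tau+\omega(h))R(x_0).$$

For small fixed $\tau$ and small $h$, we obtain $|d_j(x)|\ge ch$. By (2) and (8), the absolute bias is at least $ch^{p+2-j}$ on an interval of length $2\tau h$.

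**Variance.** For any design and any weights, $\sum W_i(x)(x_i-x)^j=j!$. If $n(x)$ predictors lie within $h$ of $x$, it follows that $\sum W_i^2\ge1/(n(x)h^{2j})$. Since $\int_In(x)\,dx\le2nh$, Jensen's inequality gives

$$\int_I\mathrm{Var}(\hat m^{(j)}(x))\,dx\ge\frac{c}{nh^{2j+1}}. \tag{11}$$

Use (11) for $h\le n^{-1/(2p+6)}$ and the bias bound otherwise. ∎

## D Proof of Proposition 5

By (11), only the bound on the ISB needs proof. In this appendix $n$ is just a sequence index.

We use Jacobi's classical representation of least squares. The line fitted to a function $T$ under a measure $\nu$ is the average of the chords of $T$ over pairs $u<w$, weighted by $(w-u)^2\nu(du)\nu(dw)$. To check this, compare the two slopes and the two values at the mean of $\nu$. The error of a chord at $t$ is $(u-t)(w-t)T[t,u,w]$, where the brackets denote a divided difference.

**Lemma 5.** *Assume (i) and (vi). Let $T(u)=Au^2+Bu^3$ with constants $(A,B)\ne0$. Let $\mu_n$ be locally finite measures on $\mathbb R$ with full support, and let $P_{n,t}$ be the line fitted to $T$ under $K(u-t)\mu_n(du)$. If $P_{n,t}(t)\to T(t)$ for all $t$ in a dense set $\mathcal T\subset\mathbb R$, then the slope of $P_{n,0}$ does not tend to zero.*

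### D.1 Reduction to Lemma 5

Suppose that $\mathrm{ISB}=o(h_n^7)$ along some sequence of designs, weights and bandwidths $h_n\to0$. Add a small multiple of Lebesgue measure to $\sum\alpha_i\delta_{x_i}$. By the chord representation, the bias is always bounded by $h_n^2\sup|m''|$. Dominated convergence therefore lets us keep $\mathrm{ISB}=o(h_n^7)$.

Lemma 4 now gives points $z_n\in I'$ with $d_1(z_n)=0$. Put $R_n=R(z_n)\ge ch_n$. Along a subsequence, $(A(z_n),B(z_n))/R_n$ tends to a unit vector $(A,B)$. Then

$$\frac{m(z_n+h_nu)-m(z_n)-h_nu\,m'(z_n)}{h_n^2R_n}\longrightarrow T(u)=Au^2+Bu^3$$

locally uniformly, together with three derivatives.

Let $\mu_n$ be the weight measure in the coordinate $u$. By the chord representation, replacing the left side by $T$ changes the fitting error by $o(1)$, locally uniformly in $t$. Since $\mathrm{ISB}/(h_n^5R_n^2)\to0$, we get $P_{n,t}(t)\to T(t)$ locally in $L^2$, and hence almost everywhere along a subsequence. Also, $d_1(z_n)=0$ implies that the slope of $P_{n,0}$ tends to zero. This contradicts Lemma 5. ∎

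### D.2 Proof of Lemma 5

The masses of $\mu_n$ on different intervals may have different orders of magnitude. Steps 1 to 6 rule this out, and Step 7 treats the resulting limit measure.

**Conventions.** All limits are taken along a fixed free ultrafilter. Write $v_n\lesssim w_n$ if $\lim v_n/w_n<\infty$, and $w_n\ll v_n$ otherwise. Locally bounded sequences of measures then have vague limits. The *window* of $t$ is $(t-1,t+1)$. Every step has a mirror image under $u\mapsto-u$.

Put $\Lambda_n=(w-u)^2\mu_n(du)\mu_n(dw)$ on $\{u\le w\}$. Let $\nu_{n,t}$ and $\pi_{n,t}$ be the probability measures proportional to $K(u-t)\mu_n$ and $K(u-t)K(w-t)\Lambda_n$. Denote their limits by $\nu_t$ and $\pi_t$. With $\ell(s)=A+Bs$ and

$$F_t(u,w)=(u-t)(w-t)\,\ell(t+u+w),$$

the hypothesis reads

$$\int F_t\,d\pi_t=0,\qquad t\in\mathcal T. \tag{12}$$

Suppose $\mu_n/s_n\to\mu$ on a neighbourhood of $[t-1,t+1]$. Then (12) and continuity in $t$ give

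$$\iint_{u<w}(w-u)^2K(u-t)K(w-t)F_t(u,w)\,\mu(du)\mu(dw)=0. \tag{13}$$

We use two elementary facts.

* **(F1)** Fix $y$ and $\xi\le y$. For $t$ slightly above $y-1$, $F_t$ has no zero on $[y,t+1]^2$ or on $\{\xi\}\times[y,t+1]$. Indeed, the argument of $\ell$ lies in a short interval strictly to the right of a fixed point. So for such $t\in\mathcal T$, neither set carries $\pi_t$.

* **(F2)** If a compact set $E$ does not carry $\nu_t$, then $\mathrm{Var}(\nu_{n,t})\gtrsim\nu_{n,t}(E)$. Moreover, $\pi_{n,t}=(w-u)^2\nu_{n,t}\otimes\nu_{n,t}/\mathrm{Var}(\nu_{n,t})$. So if $\nu_t=\delta_\xi$, then $\pi_t$ is carried by pairs containing $\xi$.

We say that $\xi$ *pins* a nonempty interval $(t_0,t_1)\subset(\xi-1,\xi+1)$ if $\mu_n/\kappa_n\to\delta_\xi$ on $(t_0-1,t_1+1)$ for some $\kappa_n$. Equivalently, $\nu_t=\delta_\xi$ for a dense set of $t$ in the interval. Such a point $\xi$ is called a *pin*.

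We call $y$ a *jump* if $\mu_n(E)\ll\mu_n(V)$ for every compact $E\subset(y-2,y)$ and every neighbourhood $V$ of $y$. The jumps form a closed set. If $\mu_n/s_n$ is locally bounded on $(y-2,y)$ and $y$ is not a jump, then it is also bounded near $y$.

**Step 1.** *A jump $y$ pins some interval $(y-1,t_1)$.*

Take $t\in\mathcal T$ slightly above $y-1$. If $\nu_t\ne\delta_y$, then (F2) gives, for small $\eta$,

$$\mathrm{Var}(\nu_{n,t})\gtrsim\nu_{n,t}([y-\eta,y+\eta])\gg\nu_{n,t}([t-1,y-\eta]).$$

Hence $\pi_t$ is carried by $[y,t+1]^2$, contrary to (F1).

**Step 2.** *If $\mu_n/s_n\to\delta_\zeta$ on the window of $e$, where $|\zeta-e|<1$, then $e+1$ is a jump or $\zeta$ pins some interval $(e,t_1)$.*

If $e+1$ is not a jump, the limit $\mu$ extends beyond $e+1$. For $t=e+\tau$, put $G=\int_{w\ge e+1}K(w-t)\,d\mu$. This tends to $0$ as $\tau\downarrow0$.

In (13), the pairs $(\zeta,w)$ have one sign and contribute at least $c\tau^2G$ in absolute value. The remaining pairs contribute at most $C\tau^2G^2$. So $G=0$ for small $\tau$.

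**Step 3.** *If $\xi$ pins $J=(t_0,t_1)$, there is a locally finite measure $\lambda$ on $\Omega=(t_0-1,t_1+1)$ with*

$$\int K(u-t)(u-t)\,\ell(t+\xi+u)\,\lambda(du)=0\quad\text{and}\quad\lambda([t-1,t+1])>0\qquad(t\in J). \tag{14}$$

*Away from $\xi$, it is the limit of $(u-\xi)^2\mu_n/s_n$ for some $s_n$.*

Let $E\subset\Omega\setminus\{\xi\}$ be compact. Consider pairs in a compact subinterval of $\Omega$ containing $E$ and a neighbourhood of $\xi$. Those with a member in $E$ have $\Lambda_n$-mass of exact order $\kappa_n\mu_n(E)$. Those with both members in $E$ have smaller order.

Fix $t_*\in J$, and define $s_n$ by $\kappa_ns_n=\Lambda_n([t_*-1,t_*+1]^2)$. Let $y\ge t_*+1$ be the supremum of all $y'$ with $\Lambda_n([t_*-1,y']^2)\lesssim\kappa_ns_n$.

Suppose $y<t_1+1$. Then $\mu_n(V)\gg s_n$ for every neighbourhood $V$ of $y$. For $t$ slightly above $y-1$, the normalizing constant of $\pi_{n,t}$ is therefore $\gg\kappa_ns_n$, so $\pi_t(w<y)=0$. By (F2), $\pi_t$ is carried by $\{\xi\}\times[y,t+1]$, contrary to (F1).

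This argument and its mirror image show that $\Lambda_n/(\kappa_ns_n)$ is locally bounded on $\Omega^2$. Its limit is carried by pairs containing $\xi$. Let $\lambda$ be the measure induced on the other member.

Different choices of $t_*$ give normalizations of the same order, so $\lambda$ charges every closed window. The equation in (14) follows from (12) on dividing by $\xi-t$, and extends to all of $J$ by continuity.

**Step 4.** *Let $\xi$ pin $(\xi-1,t_1)$, and let $\ell>0$ on $[3\xi-3,3\xi+3]$. If the restriction of $\lambda$ to $(\xi-2,\xi)$ is carried by one point $\zeta$, then $\zeta\le\xi-1$ and $t_1<\xi$.*

Put $\lambda_0=\lambda(\{\zeta\})$. For $\xi-1<t<\min(t_1,\xi)$, equation (14) becomes

$$\lambda_0K(\zeta-t)(t-\zeta)\,\ell(t+\xi+\zeta)=\int_{w\ge\xi}K(w-t)(w-t)\,\ell(t+\xi+w)\,\lambda(dw).$$

Here $\lambda_0>0$, since otherwise $\lambda$ would vanish on a closed window. Letting $t\downarrow\xi-1$ gives $\zeta\le\xi-1$.

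Suppose $t_1\ge\xi$. The left side is positive for $t<\zeta+1$, so $\lambda$ charges $[\xi,\zeta+2)$. The left side tends to $0$ as $t\uparrow\zeta+1$, so by Fatou's lemma this mass sits at $\zeta+1$. Hence $\zeta=\xi-1$. With $\lambda_1=\lambda(\{\xi\})$, we obtain

$$\lambda_0\,\tau K(\tau)\,\ell(3\xi-2+\tau)=\lambda_1(1-\tau)K(1-\tau)\,\ell(3\xi-1+\tau),\qquad0<\tau<1.$$

Multiply this by the same equation at $1-\tau$. With $\ell_0=\ell(3\xi-\frac32)$,

$$\lambda_0^2\{\ell_0^2-B^2(\tau-\tfrac12)^2\}=\lambda_1^2\{(\ell_0+B)^2-B^2(\tau-\tfrac12)^2\}.$$

Since $\ell_0$ and $\ell_0+B$ are positive, this forces $B=0$ and $\lambda_0=\lambda_1$. Then $\tau K(\tau)\equiv(1-\tau)K(1-\tau)$, contrary to (vi).

**Step 5.** *Let $\xi$ pin $(t_0,\xi+1)$, and let $B\ge0$ and $\ell(3\xi)\ge0$. Then $\lambda$ is a positive multiple of $\delta_{\xi+1}$ on $(\xi,\xi+2)$.*

Translate so that $\xi=-1$. Then $\ell>0$ on $(-3,\infty)$. Let $\mu=\lambda/(1+u)^2=\lim\mu_n/s_n$ on $(-1,1)$. If $\mu$ were zero, the integrand in (14) would have one sign for $t$ just below $0$, and $\lambda$ would vanish on a closed window. So $\mu\ne0$.

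Let $t\uparrow0$ in (14), using monotone convergence of $K(u-t)$ near $u=1$. This gives

$$\int_{(-1,1)}K(u)\,u\,(1+u)^2\ell(u-1)\,d\mu=0. \tag{15}$$

Suppose $\mu$ is not carried by $0$. By (15), it then charges both sides of $0$.

*Case 1: the point $1$ is a jump.* By Step 1 it pins an interval $(0,t_1)$. The mirror image of the preceding argument gives a nonzero limit on $(-1,1)$, necessarily a multiple of $\mu$, and

$$\int_{(-1,1)}K(u)\,u\,(1-u)^2\ell(u+1)\,d\mu=0.$$

The ratio $\chi(u)$ of this integrand to that of (15) is strictly decreasing. Subtracting $\chi(0)$ times (15) leaves an integrand that is negative for $u\ne0$, a contradiction.

*Case 2: the point $1$ is not a jump.* Then $\mu$ extends slightly beyond $1$, with $\int(1+u)^2d\mu<\infty$. For small $t>0$, write $v=u-t$ and $\langle\varphi\rangle=\int\varphi\,K(u-t)\,d\mu$.

By (13), the least squares residual of $T$ vanishes at $t$. So for some constants $\beta_0,\beta_1$ it equals both

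$$v^2\ell(2t+u)-\beta_0v\qquad\text{and}\qquad v(1+u)\,\ell(t-1+u)-\beta_1v.$$

Both expressions are orthogonal to $v$ and to $1+u$. Eliminating $\beta_0$ and $\beta_1$ from these four equations gives

$$\langle v^3\ell(2t+u)\rangle\,\langle v(1+u)^2\ell(t-1+u)\rangle=\langle v^2(1+u)\ell(2t+u)\rangle\,\langle v^2(1+u)\ell(t-1+u)\rangle .$$

As $t\downarrow0$, the right side stays bounded away from zero. The second factor on the left is $O(t)$, by (15) and the Lipschitz property of $K$. The first factor is $o(1/t)$ by dominated convergence, because $tK(u-t)\le C(1+u)^2$. This is a contradiction.

**Step 6.** *There are no pins.*

Suppose $\xi_0$ is a pin. By changing the sign of $T$ and reflecting, we may assume $\ell(3\xi_0)\ge0$ and $B\ge0$. Let a point $\xi\ge\xi_0$ pin a maximal interval $(t_0,e)$.

* If $e<\xi+1$, then $e+1>\xi$ is a jump, by Step 2 and maximality.
* If $e=\xi+1$, then $\xi+2$ is a jump or $\xi+1$ is a pin, by Steps 5 and 2.

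Jumps are pins by Step 1. If the pins had a finite supremum, it would thus be a limit of jumps. It would then be a jump and a pin itself, and would be followed by a larger pin. So the pins are unbounded above, and we may choose a pin $\xi\ge\xi_0$ with $\ell>0$ on $[3\xi-12,\infty)$.

Suppose a maximal interval pinned by $\xi$ ends at $e<\xi+1$. The jump $\xi'=e+1$ pins a maximal interval $(e,e')$, and on $(\xi'-2,\xi')$ its measure $\lambda$ is carried by $\xi$. Step 4 gives $\xi\le e$ and $e'<\xi'$. As $e'<\xi'+1$, the same argument applies to $\xi'$ and gives $\xi'\le e'$, a contradiction.

Hence $e=\xi+1$. By the mirror argument, $\xi$ pins all of $(\xi-1,\xi+1)$. By Step 5, its measure $\lambda$ is carried by one point on $(\xi,\xi+2)$. The mirror image of Step 4 then says that the pinned interval starts to the right of $\xi$, again a contradiction.

**Step 7.** *Conclusion.*

By Steps 1 and 6, there are no jumps and no mirror images of jumps. So $\mu_n$, divided by its mass on any closed window, is locally bounded on $\mathbb R$. The limit $\mu$ therefore charges every closed window.

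It also charges every open window, since otherwise an endpoint would be a jump or a mirror jump. By Step 2, it has at least two support points in every open window. Equation (13) holds for all $t$.

Suppose the slope of $P_{n,0}$ tends to zero. The limiting line at $t=0$ is then zero, and its residual is $u^2(A+Bu)$. Orthogonality to $A+Bu$ shows that $B\ne0$ and that the support of $\mu$ in $(-1,1)$ consists of $0$ and $z=-A/B\ne0$. By reflecting and rescaling $T$, assume $-1<z<0$ and $\ell(s)=s-z$.

At $t=1$, all terms in (13) are nonnegative, so $(1,2)$ contains at most one support point. The window $(0,2)$ needs two. Hence its support consists of $1$ and one point $y\in(1,2)$.

Now apply (13) twice, with $\tau\downarrow0$.

* At $t=\tau$, the support points in the window are $z,0,1$. The pair $(z,0)$ contributes a positive term of exact order $\tau^2$. The other two pairs contribute a negative total of exact order $K(1-\tau)$.
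* At $t=1-\tau$, the support points are $0,1,y$. The pair $(1,y)$ contributes a positive term of exact order $\tau$. The other two pairs contribute a negative total of exact order $K(1-\tau)$.

Thus $K(1-\tau)$ has exact order both $\tau^2$ and $\tau$, which is impossible. ∎
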